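# The Minimax Rate of Learning Principal Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax excess risk of learning a principal curve: a curve of length at most $L$ that minimizes the expected squared distance to a random point of the unit ball of $\mathbb R^d$. The standard guarantee for $n$ samples is $O(n^{-1/3})$. We show that the correct order is $n^{-1/2}$ in every dimension from two to infinity, and we find its dependence on the length. The rate is $L/\sqrt n+1/n$ for $L\le 1$, and $L^{-2/(d-1)}\min\{1,\sqrt{L^{d/(d-1)}/n}\}$ for $L>1$. Our upper and lower bounds match up to constant factors whenever $d$ or $L$ is bounded, and up to a power of $\log L$ in general.

## 1. Introduction

A basic task in unsupervised learning is to summarize a distribution by a curve that passes through its middle. Such *principal curves* were introduced by Hastie and Stuetzle (1989) as a nonlinear counterpart of the first principal component. Kégl, Krzyżak, Linder and Zeger (2000) turned the notion into a learning problem: among all curves of length at most $L$, find one that minimizes the expected squared distance to a random point. They proved that a polygonal line fitted to $n$ bounded samples has excess risk $O(n^{-1/3})$.

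Later work has mostly changed the constraint or the question. Sandilya and Kulkarni (2002) bound the total turn of the curve. Smola et al. (2001) obtain faster rates under stronger smoothness constraints, and Fefferman et al. (2016) obtain dimension-free bounds for manifolds of bounded volume and reach. For the length constraint, Biau and Fischer (2012) study model selection, and Delattre and Fischer (2019, 2020) study estimation under small noise and the structure of optimal curves. The rate $n^{-1/3}$ is still the one quoted for the original problem (e.g., Lim et al., 2025). To our knowledge its minimax rate has remained unknown.

In this paper we find that rate. When both $d$ and $L$ are held fixed, an upper bound of order $n^{-1/2}$ already follows from Dudley's entropy integral. That argument gives the wrong dependence on $L$, fails in infinite dimension, and says nothing about optimality. We prove the following.

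1. In finite dimension, the excess risk of a long empirical principal curve is $O(\sqrt d\,L^{(d-4)/(2d-2)}/\sqrt n)$. Thus long curves become easier to learn as $L$ grows in dimensions two and three.
2. In any Hilbert space, the excess risk for fixed $L$ is $O(n^{-1/2})$, with no factor logarithmic in $n$.
3. No algorithm does better. For bounded $d$, or bounded $L$, our lower bounds match the upper bounds up to constants.

Our rate for long curves has the same form as the lower bound of Bartlett et al. (1998) for $k$-means with $k=L^{d/(d-1)}$ centers. The minimax rate of $k$-means was recently determined (arXiv:2612.45100), but results on $k$-means do not transfer to curves. Replacing a curve by that many points can change its risk by as much as the risk itself. Moreover, centers can be moved one at a time, whereas bending a curve in one place pulls on the rest of it. The main step of our lower bound is a construction in which this pull cancels exactly.

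Section 2 states the rate. We prove the upper bounds in Section 3 for finite dimension and in Section 4 for arbitrary dimension. Section 5 contains the lower bounds. Two longer proofs are given in the Appendix.

### 1.1 Preliminaries

Let $\mathcal H$ be $\mathbb R^d$ with $d\ge2$, or $\ell_2$ if $d=\infty$, and let $B$ be its closed unit ball. Let $\mathcal C_L$ be the set of curves in $\mathcal H$ of length at most $L$, parameterized as $L$-Lipschitz maps $\gamma:[0,1]\to\mathcal H$. For a probability measure $\nu$ we write $\nu f=\int f\,d\nu$, and define the loss, the risk and the optimal risk by

$$l(\gamma,x)=\min_t|x-\gamma(t)|^2,\qquad \Delta(\gamma,\nu)=\nu\, l(\gamma,\cdot),\qquad \Delta^*(L,\nu)=\inf_{\gamma\in\mathcal C_L}\Delta(\gamma,\nu).$$

The training set $\mathbf s=(s_1,\dots,s_n)$ is drawn i.i.d. from a distribution $\mu$ on $B$, and $\mu_n$ is its empirical distribution. An algorithm $\mathcal A$ maps $\mathbf s$ to a curve $\mathcal A_{\mathbf s}\in\mathcal C_L$. The *minimax excess risk* is

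$$R(n,L,d)=\inf_{\mathcal A}\sup_\mu\big[\mathbb E\,\Delta(\mathcal A_{\mathbf s},\mu)-\Delta^*(L,\mu)\big].$$

Projecting a curve onto a closed convex set increases neither its length nor its distance to any point of that set. Hence it suffices to consider curves in $B$. An *empirical principal curve* $\hat\gamma$ is a minimizer of $\Delta(\cdot,\mu_n)$ over $\mathcal C_L$ that lies in $B$. One exists by compactness, since we may restrict to polygonal lines with $n$ vertices in the convex hull of the sample. Because $\mathbb E\Delta(\hat\gamma,\mu_n)\le\Delta^*(L,\mu)$,

$$\mathbb E\Delta(\hat\gamma,\mu)-\Delta^*(L,\mu)\le \mathbb E\,(\mu-\mu_n)\,l(\hat\gamma,\cdot).\tag{1}$$

For $L\ge1$ we put

$$r=L^{-1/(d-1)},\qquad K=L/r.$$

Thus $K=r^{-d}$ for finite $d$, while $r=1$ and $K=L$ for $d=\infty$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and the constants in $O(\cdot)$ are absolute in all proofs. We write $[a]^+=\max(a,0)$ and take all selections to be measurable.

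## 2. The Minimax Rate

We begin with two examples, one with a long curve and one with a short curve. The first shows that $r$ is the resolution that length $L$ can buy. Correspondingly, $K$ counts the cells of that size.

**Example 1 (Filling the ball).** *Let $d<\infty$ and $0<\delta\le1$. Some curve in $B$ of length at most $12(3/\delta)^{d-1}$ passes within $\delta$ of every point of $B$. Consequently, for $L\ge1$, a fixed curve in $\mathcal C_L$ has loss at most $(36r)^2$ everywhere on $B$.*

**Proof.** A maximal $\delta$-separated subset of $B$ has at most $(3/\delta)^d$ points. The closed $\delta$-balls around them cover the connected set $B$, so joining points at distance at most $2\delta$ gives a connected graph. Traverse each edge of a spanning tree twice. For the last claim take $\delta=36r$, or the constant curve at the origin if $36r>1$. ∎

**Example 2 (Two atoms).** *Let $L\le1$, and let $\nu$ put masses $p$ and $1-p$ on two antipodal unit vectors. Then $\Delta^*(L,\nu)=p(1-p)(2-L)^2$.*

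**Proof.** The distances $a,b$ from the atoms to a curve in $\mathcal C_L$ satisfy $a+b\ge2-L$. By Cauchy–Schwarz, $pa^2+(1-p)b^2\ge p(1-p)(a+b)^2$. A segment between the atoms attains equality in both. ∎

So learning a short curve includes estimating a mean, which will cost $1/n$. The full rate is

$$\psi(n,L,d)=\begin{cases}L/\sqrt n+1/n,& L\le1,\\[2pt] r^2\min\{1,\sqrt{K/n}\},& L>1.\end{cases}$$

**Theorem 1.** *Let $n\ge1$, $L>0$, $2\le d\le\infty$, and $\kappa=\min\{d,\,2+[\ln L]^+\}$. Then*

$$c\,\kappa^{-1}\,\psi(n,L,d)\le R(n,L,d)\le C\,\kappa^{3/2}\,\psi(n,L,d).$$

**Proof.** The lower bound is given by Theorems 10 and 12. For $L\le1$ the upper bound is Theorem 6. Let $L>1$. If $d\le2+\ln L$, use Theorem 2 when $n\ge dK$, and the fixed curve of Example 1 when $n<dK$. Both give $C\sqrt d\,\psi$. If $d>2+\ln L$, then $r\in[1/e,1]$, so $\psi$ is within constant factors of $\min\{1,\sqrt{L/n}\}$. Use Theorem 6 and the fact that the loss is at most $4$. ∎

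For large $n$, the rate in the plane is therefore $\min\{L,1/L\}/\sqrt n$, so the hardest curves are about as long as the support is wide. In dimension four the rate does not depend on $L\ge1$, and in higher dimensions it increases with $L$.

## 3. Generalization in Finite Dimension

Throughout this section $d<\infty$ and $L\ge1$.

**Theorem 2.** *If $n\ge dK$, then every empirical principal curve satisfies*

$$\mathbb E\Delta(\hat\gamma,\mu)-\Delta^*(L,\mu)\le Cr^2\sqrt{dK/n}.$$

We first derive a bound that holds for all curves. It suffices for $d\ge3$. In the plane it loses a logarithm, which we remove by using the optimality of $\hat\gamma$.

### 3.1 A multiscale bound

For $j\ge0$ let $\delta_j=2^{-j}$, and fix a maximal $(\delta_j/2)$-separated subset of $B$. This net has at most $(5/\delta_j)^d$ points.

Given $\gamma\in\mathcal C_L$ in $B$, put $m=\lceil L/\delta_j\rceil$, and round $\gamma(0),\gamma(1/m),\dots,\gamma(1)$ to the net. The resulting set $A_j$ is within Hausdorff distance $\delta_j$ of $\gamma$. Consecutive rounded points are at most $2\delta_j$ apart, so by a volume comparison each has at most $9^d$ possible successors. Counting either subsets of the net or such sequences, we see that $A_j$ takes at most $e^{H_j}$ values, where

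$$H_j=\min\{(5/\delta_j)^d,\ 7dL/\delta_j\}.$$

Define $f=\operatorname{dist}(\cdot,\gamma)$ and $f_j=[\operatorname{dist}(\cdot,A_j)-3\delta_j]^+$. Then

$$[f-4\delta_j]^+\le f_j\le[f-2\delta_j]^+.\tag{2}$$

On $B$ it follows that $0=f_0\le f_1\le\cdots$, that $f_j\to f$ uniformly, and that $f_j-f_{j-1}\le6\delta_j$.

**Lemma 3.** *Let $a_j=\delta_j\sqrt{H_j/n}$. There is a random variable $Z\ge0$ with $\mathbb EZ^2\le C$ such that, for all $\gamma\in\mathcal C_L$ in $B$ and all $J\ge0$,*

$$(\mu-\mu_n)(f^2-f_J^2)\le Z\sum_{j>J}a_j\sqrt{\mu f_j^2}.$$

**Proof.** For a fixed $g\ge0$, the inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ and Chernoff's method give (cf. Maurer, 2003)

$$\Pr\Big\{(\mu-\mu_n)g>\sqrt{2t\,\mu g^2/n}\Big\}\le e^{-t}.$$

The increment $g_j=f_j^2-f_{j-1}^2$ satisfies $0\le g_j\le12\delta_jf_j$, and it ranges over at most $e^{2H_j}$ functions. Let $\xi$ be the least $t\ge0$ such that

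$$(\mu-\mu_n)g_j\le\sqrt{2(3H_j+t)\,\mu g_j^2/n}\qquad\text{for all }\gamma\text{ and all }j\ge1.$$

Since $H_j\ge2^j$, the union bound gives $\Pr(\xi>t)\le e^{-t}\sum_{j\ge1}e^{-H_j}\le e^{-t}$. Take $Z=12\sqrt{6+2\xi}$ and sum over $j>J$. ∎

### 3.2 Dimension three and higher

**Proof of Theorem 2 for $d\ge3$.** If $\delta_j\ge5r$, then

$$\delta_j\sqrt{H_j}\le5r\sqrt K\,(5r/\delta_j)^{d/2-1}\le 5r\sqrt K\,(5r/\delta_j)^{1/2}.$$

If $\delta_j<5r$, we use $\delta_j\sqrt{H_j}\le\sqrt{7dL\delta_j}$. Summing the two geometric series gives $a:=\sum_{j\ge1}a_j\le Cr\sqrt{dK/n}$.

Lemma 3 with $J=0$ yields $\mu f^2\le\mu_nf^2+Za\sqrt{\mu f^2}$. Hence $\sqrt{\mu f^2}\le\sqrt{\mu_nf^2}+Za$. For $\hat\gamma$, Example 1 gives $\sqrt{\mu_nf^2}\le36r$, so

$$(\mu-\mu_n)f^2\le Za(36r+Za).$$

Since $n\ge dK$, we have $a\le Cr$. Take expectations and apply (1). ∎

### 3.3 The plane

Now $d=2$, so $r=1/L$ and $K=L^2$. All scales between $1/L$ and $1$ contribute equally to $\sum_j a_j$, and we must show that $\hat\gamma$ has little loss at the coarse ones. The first step bounds the value of additional length. It uses the patching technique for Euclidean tours (Karp, 1977; Arora, 1998).

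**Lemma 4.** *For every distribution $\nu$ on the unit disc and all $L,\ell\ge1$,*

$$\Delta^*(L,\nu)-\Delta^*(L+\ell,\nu)\le C\ell/L^3.$$

**Proof.** Let $m=\lfloor L/34\rfloor$ and $q=\lceil\ell\rceil$. If $q>m$, then $\ell\ge L/68$, and the claim follows from Example 1. Assume $q\le m$.

Take $\gamma\in\mathcal C_{L+\ell}$ in $B$. By inscribing a polygon and rotating it slightly, we may assume that $\gamma$ is polygonal with no vertical edge. This changes its risk arbitrarily little. We may also assume that its length exceeds $L$.

Cut $(-1,1)^2$ by vertical lines at spacing $2/m$, and also at the $i/m$-quantiles of the first coordinate under $\nu$. This gives between $m$ and $2m$ open rectangles, each of width at most $2/m$, mass at most $1/m$, and perimeter at most $8$.

Let $Q$ be one of these rectangles that meets $\gamma$. Subdivide $\gamma$ where it enters or leaves $Q$, and regard it as a multigraph with one edge for each traversed segment. Delete the part inside $Q$, and add the cycle $\partial Q$, subdivided at the vertices on it. The result is connected, because every remaining piece of $\gamma$ reaches $\partial Q$.

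Next, pair consecutive odd-degree vertices along $\partial Q$, leaving at most one unpaired, and double the disjoint arcs between partners. Off $\partial Q$, only the ends of $\gamma$ can have odd degree. So there are at most three odd vertices, and hence at most two. An Euler trail is then a curve that omits the part of $\gamma$ inside $Q$ and uses at most $16$ units of new length.

Points outside $Q$ are no farther from the new curve than from $\gamma$, since any segment from such a point into $Q$ meets $\partial Q$. Points inside $Q$ are within $1/m$ of the new curve. The risk therefore increases by at most $m^{-3}$. The parts of the curve in the other rectangles are unchanged.

The $q$ rectangles that contain the most length together contain at least $qL/(2m)\ge17q$. Apply the operation to each of them that meets $\gamma$. The length decreases by at least $q\ge\ell$, and the risk increases by at most $q/m^3\le C\ell/L^3$. ∎

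The second step passes from the sample to the distribution. Following the robustness argument of Xu and Mannor (2012), we partition the space into cells on which the loss varies little, and compare the cell counts with their means. Here the variation is multiplicative, and the cells form a Whitney decomposition that depends on the function.

**Lemma 5.** *There is a random variable $W\ge0$ with $\mathbb EW\le C/n$ such that every $1$-Lipschitz $h:\mathbb R^2\to[0,\infty)$ with $h(0)\le2$ satisfies $\mu h^2\le64\,\mu_nh^2+W$.*

**Proof.** Call a half-open dyadic subsquare $Q$ of $Q_0=[-2,2)^2$ *good* if $\operatorname{diam}Q\le\inf_Qh$. The square $Q_0$ is not good. The maximal good squares partition $Q_0\cap\{h>0\}$. Since the parent of such a square is not good, we have $\operatorname{diam}Q\le h\le4\operatorname{diam}Q$ on it. In terms of its area $|Q|$, this reads $2|Q|\le h^2\le32|Q|$.

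Let $V(x)=\sup_{Q\ni x}[\mu(Q)-4\mu_n(Q)]^+$, where the supremum is over all dyadic squares containing $x$. Summing over the maximal good squares gives

$$\mu h^2\le32\sum_Q|Q|\,\mu(Q)\le64\,\mu_nh^2+32\int_{Q_0}V(x)\,dx.$$

The last term does not depend on $h$, and we call it $W$.

Fix $x$ and an integer $i\ge0$. The squares containing $x$ with $2^i<n\mu(Q)\le2^{i+1}$ are nested. If there are any, their intersection $S$ satisfies $n\mu(S)\ge2^i$. If one of them has $\mu(Q)>4\mu_n(Q)$, then $\mu_n(S)<\mu(S)/2$. By Chernoff's bound this has probability at most $e^{-2^i/8}$. Therefore

$$n\,\mathbb EV(x)\le1+\sum_{i\ge0}2^{i+1}e^{-2^i/8}\le C.\qquad∎$$

**Proof of Theorem 2 for $d=2$.** Let $f$ and $f_j$ be the functions associated with $\hat\gamma$. Appending to $\hat\gamma$ the curve of Example 1 with $\delta=\delta_j$ adds length at most $38/\delta_j$. The new loss is at most $\min\{f^2,\delta_j^2\}$. By (2), the optimality of $\hat\gamma$, and Lemma 4,

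$$\mu_nf_j^2\le\mu_n[f^2-\delta_j^2]^+\le\Delta^*(L,\mu_n)-\Delta^*(L+38/\delta_j,\mu_n)\le\frac{C}{L^3\delta_j}.$$

Also $\mu_nf_j^2\le(36/L)^2$. Lemma 5 now gives

$$\mathbb E\,\mu f_j^2\le C(b_j+1/n),\qquad\text{where } b_j=L^{-2}\min\{1,(L\delta_j)^{-1}\}.$$

Let $J$ be the least $j\ge0$ with $\delta_j\le\sqrt n/L^2$. Either $f_J=0$ on $B$, or $b_J\le2/(L\sqrt n)$. Since $n\ge L^2$, in both cases $\mathbb E\,\mu f_J^2\le C/(L\sqrt n)$.

For $j>J$ we have $b_j\ge1/n$ and $a_j\le5\min\{1,\sqrt{L\delta_j}\}/\sqrt n$. By Lemma 3 and Cauchy–Schwarz,

$$\begin{aligned}\mathbb E(\mu-\mu_n)f^2&\le\mathbb E\,\mu f_J^2+C\sum_{j>J}a_j\sqrt{b_j}\\&\le\frac C{L\sqrt n}\Big(1+\sum_j\min\big\{(L\delta_j)^{1/2},(L\delta_j)^{-1/2}\big\}\Big)\le\frac C{L\sqrt n}.\end{aligned}$$

As $r^2\sqrt{K/n}=1/(L\sqrt n)$, the claim follows from (1). ∎

## 4. Generalization in Arbitrary Dimension

In this section $d$ may be infinite, so the ball cannot be covered by finitely many small cells. Put

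$$\omega(L)=\min\{L,\sqrt L\}\,\ln^{3/2}(2+L).$$

**Theorem 6.** *For all $L>0$ and $n\ge1$, every empirical principal curve satisfies*

$$\mathbb E\Delta(\hat\gamma,\mu)-\Delta^*(L,\mu)\le C\,\frac{\omega(L)}{\sqrt n}+\frac2n.$$

We use the generic chaining bound (Talagrand, 2014, Chapter 2) in the following form. Let $Y$ be a process on a seminormed space, with continuous paths, $Y(0)=0$, and $\Pr\{|Y(\varphi)-Y(\varphi')|>t\|\varphi-\varphi'\|\}\le2e^{-t^2/2}$. If the sets $T_q$ satisfy $\ln|T_q|\le C2^q$, then for every class $\mathcal F$,

$$\mathbb E\sup_{\varphi\in\mathcal F}|Y(\varphi)|\le C\sup_{\varphi\in\mathcal F}\Big(\|\varphi\|+\sum_{q\ge0}2^{q/2}\operatorname{dist}(\varphi,T_q)\Big).\tag{3}$$

Fix $x_1,\dots,x_n$ in the unit ball of a finite-dimensional Euclidean space $E$. For bounded $\varphi:[0,1)\to E$ define

$$\|\varphi\|^2=\frac1n\sum_{i=1}^n\sup_t\langle x_i,\varphi(t)\rangle^2.$$

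Distances to the sets $T_q$ refer to this seminorm. We identify $\theta\in E^k$ with the step function that takes its $k$ entries on $k$ equal intervals. Its Euclidean norm $|\theta|$ in $E^k$ satisfies $\|\theta\|\le|\theta|$. The next lemma is proved in Appendix A.1.

**Lemma 7.** *Let $k=2^p$ for an integer $p\ge1$. There are sets $T_q\subset E^k$ with $\ln|T_q|\le C2^q$ such that*

$$\sum_{q\ge0}2^{q/2}\operatorname{dist}(\theta,T_q)\le Cp^{3/2}\qquad\text{whenever }|\theta|\le1.$$

**Proof of Theorem 6.** For $\gamma\in\mathcal C_L$ in $B$, let $h_\gamma(x)=|x-\gamma(0)|^2-l(\gamma,x)$. We first show that

$$\mathbb E\sup_\gamma|(\mu-\mu_n)h_\gamma|\le C\omega(L)/\sqrt n.\tag{4}$$

Condition on the sample. Let $x_i=(2s_i,-1)/3\in\mathcal H\times\mathbb R$, and let $E$ be the span of these vectors. Let $\varphi_\gamma(t)$ be the projection onto $E$ of

$$3\big(\gamma(t)-\gamma(0),\ |\gamma(t)|^2-|\gamma(0)|^2\big).$$

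Then $h_\gamma(s_i)=\sup_t\langle x_i,\varphi_\gamma(t)\rangle$. The map $\varphi_\gamma$ is $CL$-Lipschitz and bounded by $C\min\{L,1\}$. For independent random signs $\eta_i$, put

$$Y(\varphi)=n^{-1/2}\sum_i\eta_i\sup_t\langle x_i,\varphi(t)\rangle.$$

By Hoeffding's inequality, $Y$ satisfies the assumptions of (3). By symmetrization, (4) follows once we show $\mathbb E\sup_\gamma|Y(\varphi_\gamma)|\le C\omega(L)$.

Let $p$ be the least positive integer with $2^p\ge L$, and put $k_j=2^{p+j}$. Taking successive differences of the step functions $\varphi_\gamma(\lfloor k_jt\rfloor/k_j)$, we write $\varphi_\gamma=\sum_{j\ge0}\theta_j$ with $\theta_j\in E^{k_j}$. The entries of $\theta_0$ have norm at most $C\min\{L,1\}$. For $j\ge1$, those of $\theta_j$ have norm at most $CL/k_j$. Hence

$$|\theta_j|\le D_j:=C\min\{L,\sqrt L\}\,2^{-j/2}.$$

Let $T_q^j$ be the sets of Lemma 7 for $k_j$, and form the Minkowski sums

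$$T_q=\sum_{j=0}^{2q}D_j\,T^j_{q-\lceil j/2\rceil}.$$

Then $\ln|T_q|\le C2^q$. Approximating $\theta_j$ by $0$ when $j>2q$, we obtain

$$\|\varphi_\gamma\|+\sum_q2^{q/2}\operatorname{dist}(\varphi_\gamma,T_q)\le C\sum_{j\ge0}2^{j/4}D_j(p+j)^{3/2}\le C\omega(L).$$

This proves (4).

It remains to treat the term $|x-\hat\gamma(0)|^2$. Let $\bar x$ and $\bar x_n$ be the means of $\mu$ and $\mu_n$, and let $p_i$ be a point of $\hat\gamma$ nearest to $s_i$. Translating $\hat\gamma$ by $v=\bar x_n-\frac1n\sum_ip_i$ lowers its empirical risk by at least $|v|^2$, so $v=0$. Thus $\bar x_n$ is in the convex hull of $\hat\gamma$, and $|\hat\gamma(0)-\bar x_n|\le\min\{L,2\}$. Since $\mathbb E|\bar x_n-\bar x|^2\le1/n$,

$$\mathbb E(\mu-\mu_n)|\cdot-\hat\gamma(0)|^2=2\,\mathbb E\langle\bar x_n-\bar x,\ \hat\gamma(0)-\bar x\rangle\le\frac2n+\frac{2\min\{L,2\}}{\sqrt n}.$$

Combine this with (1) and (4). ∎

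Inequality (4) also applies to the estimator of Kégl et al. (2000), which minimizes the empirical risk over polygonal lines in $B$ with $k$ segments and length at most $L$. The term $|x-\gamma(0)|^2$ has expected uniform deviation $O(n^{-1/2})$, and inscribing such a polygon in a curve raises its loss by at most $2L/k$. The excess risk of that estimator is therefore at most $C(1+\omega(L))/\sqrt n+2L/k$. For fixed $L$, any $k\ge\sqrt n$ gives the optimal order.

## 5. Necessity of the Rate

We now show that no algorithm can improve on these bounds. The hard distributions are small perturbations of a uniform distribution on $N$ atoms. Suppose that $\mu$ and $\mu'$ differ by exchanging two masses $(1\pm\epsilon)/N$, where $\epsilon\le1/2$. Their Kullback–Leibler divergence is $\frac{2\epsilon}N\ln\frac{1+\epsilon}{1-\epsilon}\le8\epsilon^2/N$. Pinsker's inequality gives

$$\mathrm{TV}(\mu^{\otimes n},\mu'^{\otimes n})\le2\epsilon\sqrt{n/N}.\tag{5}$$

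### 5.1 Routes and tensions

To certify that a curve is optimal, we dualize the problem separately for each order in which the atoms can be visited.

**Definition 8.** *Fix atoms $x_1,\dots,x_N$ and weights $w_i>0$. A* route *is a Hamiltonian path on $\{1,\dots,N\}$. A* tension *on a route assigns unit vectors $u_{ij}=-u_{ji}$ to its edges. The* force *at $i$ is $F_i=\sum_ju_{ij}$, summed over the neighbors of $i$. The* value *of the tension is*

$$\Phi=\sum_{\text{edges }\{i,j\}}\langle u_{ij},x_j-x_i\rangle-\sum_i\frac{|F_i|^2}{4w_i}.$$

*The tension is* exact *if the points $p_i=x_i+F_i/(2w_i)$ satisfy $p_j-p_i=|p_j-p_i|\,u_{ij}$ on every edge.*

**Lemma 9.** *For every curve $\gamma$ there is a route on which every tension satisfies*

$$\operatorname{length}(\gamma)+\sum_iw_i\,l(\gamma,x_i)\ge\Phi.$$

*If a tension is exact, the polygon through its points $p_i$ has length $\Phi-\sum_iw_i|p_i-x_i|^2$.*

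**Proof.** Let $p_i$ be a point of $\gamma$ nearest to $x_i$, and order these points along $\gamma$. On the resulting route,

$$\operatorname{length}(\gamma)\ge\sum_{\{i,j\}}\langle u_{ij},p_j-p_i\rangle=\sum_{\{i,j\}}\langle u_{ij},x_j-x_i\rangle-\sum_i\langle F_i,p_i-x_i\rangle.$$

Moreover, $w_i|p_i-x_i|^2-\langle F_i,p_i-x_i\rangle\ge-|F_i|^2/(4w_i)$. For the polygon and the points of an exact tension, both inequalities are equalities. ∎

### 5.2 Short curves

**Theorem 10.** *If $0<L\le1$, then $R(n,L,d)\ge c\,(L/\sqrt n+1/n)$.*

**Proof.** Given $\mu_+$ and $\mu_-$ with average $\mu_0$, put

$$G=\Delta^*(L,\mu_0)-\tfrac12\big(\Delta^*(L,\mu_+)+\Delta^*(L,\mu_-)\big).$$

The excess risks of any curve under $\mu_+$ and $\mu_-$ are nonnegative and sum to at least $2G$. Hence $R\ge G\,(1-\mathrm{TV}(\mu_+^{\otimes n},\mu_-^{\otimes n}))$. We use pairs as in (5) with $\epsilon=1/(4\sqrt n)$, so that $R\ge G/2$. Example 2 with masses $(1\pm\epsilon)/2$ gives $G\ge\epsilon^2/4$, and so $R\ge c/n$.

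For the other term, take the equilateral triangle $x_2=(0,1)$, $x_{1,3}=(\mp\sqrt3/2,-1/2)$. By continuity there is $\tau\in[1-L/2,\,1-L/6]$ such that

$$u_{12}=\Big(\frac{\sqrt3}{2(\tau+L/2)},\ \frac1{2(\tau+L/6)}\Big)$$

is a unit vector. Let $u_{23}$ be its reflection in the horizontal axis, and let all weights be $1/(2\tau)$. Substitution gives $p_2-p_1=\frac L2u_{12}$ and $p_3-p_2=\frac L2u_{23}$. So this tension is exact, and its polygon has length $L$.

Write $y=\tau+L/6\le1$. The squared residuals $|p_i-x_i|^2$ are $e_1=\tau^2$ at the two ends and $e_2=\tau^2/y^2$ in the middle. From $|u_{12}|=1$ we get

$$4y^2=1+3\Big(\frac y{y+L/3}\Big)^2\le1+\frac3{(1+L/3)^2}\le4-\frac{21L}{16}.$$

Since $\tau\ge1/2$, it follows that $e_2-e_1\ge\tau^2(1-y^2)\ge L/13$.

All routes on the triangle are congruent. By Lemma 9, the uniform distribution $\mu_0$ therefore has $\Delta^*(L,\mu_0)\ge(2e_1+e_2)/3$. Let $\mu_\pm$ put masses $(1\pm\epsilon)/3$, $(1\mp\epsilon)/3$, $1/3$ on the three atoms. Rotating the polygon so that its middle vertex serves the lightest atom shows that

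$$\Delta^*(L,\mu_\pm)\le(2e_1+e_2)/3-\epsilon(e_2-e_1)/3.$$

Thus $G\ge\epsilon L/39$, and $R\ge cL/\sqrt n$. ∎

### 5.3 Long curves

For long curves we need many ties that can be broken independently. The ties must be exact, because the perturbation tends to zero as $n$ grows. We build a *switch* of four atoms that can be traversed in two ways. The two traversals enter along the same line and leave along the same line, so the choice between them has no effect on the rest of the curve. The construction is given in Appendix A.2 and yields the following.

**Lemma 11.** *There is an absolute constant $\tau>0$ with the following property. Let $z_0,\dots,z_M$ be distinct points of $20\mathbb Z^D$, where $D\ge2$ and $M\ge1$, with consecutive points at distance $20$. Then there are $N=16M+1$ atoms within distance $4$ of the polygon $z_0\cdots z_M$, $M$ disjoint pairs of these atoms, and numbers $L_M\in[28M,30M]$ and $\Lambda$ for which the following holds.*

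*For $0<\epsilon\le1/2$ and $\theta\in[-1,1]^M$, let $\mu_\theta$ put masses $(1\pm\epsilon\theta_j)/N$ on the $j$-th pair and mass $1/N$ on every other atom. Then*

$$\begin{aligned}\text{(I)}\quad&\Delta^*(L_M,\mu_\theta)\ge\Lambda-\frac{8\tau^2\epsilon}N\sum_j|\theta_j|&&\text{for all }\theta\in[-1,1]^M;\\ \text{(II)}\quad&\Delta^*(L_M,\mu_\sigma)\le\Lambda-\frac{20}{13}\cdot\frac{\tau^2\epsilon M}N&&\text{for all }\sigma\in\{-1,1\}^M.\end{aligned}$$

Given this lemma, we randomize the paired masses, as Bartlett et al. (1998) do for quantizers.

**Theorem 12.** *If $L>1$, then $R(n,L,d)\ge c\,\kappa^{-1}r^2\min\{1,\sqrt{K/n}\}$.*

**Proof.** Consider first the unscaled configuration of Lemma 11, with length budget $L_M$ and $\epsilon=\min\{\frac12,\frac1{16}\sqrt{N/n}\}$. Draw $\sigma$ uniformly from $\{-1,1\}^M$, draw $\mathbf s$ from $\mu_\sigma$, and let $\theta=\mathbb E[\sigma\mid\mathbf s]$.

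The quantity $\mathbb E|\theta_j|$ equals the total variation distance between the laws of $\mathbf s$ given $\sigma_j=1$ and given $\sigma_j=-1$. By convexity and (5), it is at most $1/8$. The risk is affine in $\sigma$, so $\mathbb E\Delta(\mathcal A_{\mathbf s},\mu_\sigma)=\mathbb E\Delta(\mathcal A_{\mathbf s},\mu_\theta)$ for every algorithm. Now (I) and (II) give

$$\mathbb E\big[\Delta(\mathcal A_{\mathbf s},\mu_\sigma)-\Delta^*(L_M,\mu_\sigma)\big]\ge\frac7{13}\cdot\frac{\tau^2\epsilon M}N\ge c\min\{1,\sqrt{M/n}\}.\tag{6}$$

We next fit the configuration into $B$. Let $D=\lfloor\kappa\rfloor\ge2$ and $r'=L^{-1/(D-1)}$. Either $D=d$ or $D-1>\ln L$, and in both cases $r/e\le r'\le r$. Put

$$m=\lceil3/r'\rceil,\qquad M=\lceil Lm\sqrt D\rceil.$$

Since $m^{D-1}\ge3^{D-1}L\ge2L\sqrt D$, we have $M+1\le m^D$. So we may take $z_0,\dots,z_M$ to be an initial part of a Hamiltonian path in the grid $20\{0,\dots,m-1\}^D$. All atoms then lie within $10m\sqrt D$ of the center of the grid.

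Move this center to the origin, and scale by $\alpha=L/L_M$. The length budget becomes $L$, and

$$\frac{r'}{240\sqrt D}\le\alpha\le\frac1{28\,m\sqrt D}.$$

The upper bound places the atoms in $B$. Scaling multiplies (6) by $\alpha^2\ge cr^2/\kappa$. Finally, $M\ge L/r'\ge K$. ∎

## 6. Discussion

We have determined the minimax rate for length-constrained principal curves whenever the dimension or the length is bounded. The rate is attained by empirical risk minimization, or by a fixed curve when the sample is too small to be useful. Several questions remain.

- *Growing length and dimension:* When both are unbounded, the two sides of Theorem 1 differ by a factor of order $\kappa^{5/2}\le(2+\ln L)^{5/2}$. We have not determined the exact logarithmic dependence on $L$ in this regime.
- *Number of segments:* For fixed $L$, polygonal lines with $\sqrt n$ segments attain the optimal rate. We do not know how few segments suffice.
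- *Computation:* Our upper bounds concern global minimizers of the empirical risk, and finding one involves choosing the order in which the samples are visited. It would be useful to attain the same rates efficiently.
- *Faster rates:* The lower bounds of order $n^{-1/2}$ rely on distributions with several nearly optimal curves. A condition that excludes near-ties may allow rates closer to $1/n$.

## Appendix A. Proofs

### A.1 Proof of Lemma 7

We adapt the blockwise chaining of an ellipsoid (Talagrand, 2014, Section 2.5). We need two covering facts for a seminorm on a Euclidean space of dimension $D$.

- The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986): for $u\ge1$, the Euclidean unit ball is covered by at most $e^u$ seminorm balls of radius $C\,\mathbb E\|G\|/\sqrt u$, where $G$ is standard Gaussian.
- The volume bound: for $0<\eta\le1$, a seminorm ball is covered by at most $(3/\eta)^D$ balls of $\eta$ times its radius.

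Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\frac1n\sum_ix_ix_i^\top$. Their sum is at most $1$. For $b\ge0$, let $E_b$ be the span of the eigenvectors with index in $[k^b,k^{b+1})$, omitting empty blocks. Put

$$\sigma_b^2=k^b\lambda_{k^b}+\sum_{k^b\le i<k^{b+1}}\lambda_i.$$

For $b\ge1$ we have $k^b\lambda_{k^b}\le2\sum_{k^{b-1}<i\le k^b}\lambda_i$. Hence $\sum_b\sigma_b^2\le3$.

The space $E_b^k$ has dimension at most $k^{b+2}$. On it, $\|\theta\|\le\sigma_bk^{-b/2}|\theta|$. The standard bound for the maximum of $k$ squared Gaussians also gives $\mathbb E\|G\|^2\le Cp\,\sigma_b^2$ there. For each $q\ge0$ we choose a cover $S_{b,q}$ of its Euclidean unit ball, with radius $e_{b,q}$ in the seminorm, as follows.

1. If $q<pb$, take $S_{b,q}=\{0\}$ and $e_{b,q}=\sigma_b2^{-pb/2}$.
2. If $pb\le q\le p(b+2)$, the dual Sudakov inequality gives $\ln|S_{b,q}|\le2^q$ with $e_{b,q}=C\sigma_b\sqrt p\,2^{-q/2}$.
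3. If $q=p(b+2)+m$ with $m\ge1$, refine $S_{b,p(b+2)}$ by the volume bound with $\eta=2^{-m}$. This gives $\ln|S_{b,q}|\le Cm2^{q-m}$ with $e_{b,q}=C\sigma_b\sqrt p\,2^{-q/2}2^{-m/2}$.

Summing over the three ranges, we obtain

$$\sum_q2^{q/2}e_{b,q}\le Cp^{3/2}\sigma_b.$$

For fixed $q$, at most three values of $b$ fall under the second case, and those under the third case have distinct values of $m$. Hence $\sum_b\ln|S_{b,q}|\le C2^q$.

Let $T_q$ consist of all sums $\sum_{b\le q}\rho_by_b$ with $y_b\in S_{b,q}$ and $\rho_b\in\{1,\frac12,\dots,2^{-b}\}$. Then $\ln|T_q|\le C2^q+\sum_{b\le q}\ln(b+1)\le C2^q$.

Given $|\theta|\le1$, let $\theta^b$ be its component in $E_b^k$, and take the smallest allowed $\rho_b\ge|\theta^b|$. Then $\rho_b\le2|\theta^b|+2^{-b}$, so $\sum_b\rho_b^2\le C$. Since $S_{b,q}=\{0\}$ for $b>q$, we have $\operatorname{dist}(\theta,T_q)\le\sum_b\rho_be_{b,q}$. By Cauchy–Schwarz,

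$$\sum_q2^{q/2}\operatorname{dist}(\theta,T_q)\le Cp^{3/2}\sum_b\rho_b\sigma_b\le Cp^{3/2}.\qquad∎$$

### A.2 Proof of Lemma 11

We arrange balls with disjoint interiors so that the intended routes pass only between touching balls. Such arrangements are classical optimality certificates for the traveling salesman problem (Edelsbrunner et al., 1989; Jünger and Pulleyblank, 1993). We then move the centers slightly so that all the intended routes tie exactly for the squared loss. The proof has four steps. In the first three, all weights equal $w=1/(2\tau)$, where $\tau$ is a sufficiently small absolute constant.

**Step 1: Beads and links.** On each segment $[z_{j-1},z_j]$ use planar coordinates, the first along the segment and the second along another coordinate axis. Place *beads* at the following positions, identifying the common ends of consecutive segments.

- On the baseline: $(a,0)$ for $a\in\{0,2,4,6,14,16,18,20\}$.
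- In the first switch: a bottom bead $(8,0)$, a top bead $(8,3)$, and two side beads $(8\pm\frac58,\frac32)$.
- In the second switch: the mirror images of these four beads in the vertical line through $(10,0)$.
- Between the switches: $(10,3)$.

There are $16M+1$ beads in total. Side beads get radius $\rho_i=5/8$, and all others get radius $\rho_i=1$. Two beads form a *link* if their distance equals the sum of their radii.

Within a switch, each side bead is linked to the other side bead and to the top and bottom beads. These distances are $5/4$ and $13/8$. Each bottom bead is also linked to the adjacent baseline bead, and each top bead to $(10,3)$. The remaining links join baseline beads at distance $2$.

Any other two beads are farther apart than the sum of their radii by at least $2/5$. Within one segment, the smallest such gap is $\sqrt{265}/8-13/8>2/5$, attained for instance by $(6,0)$ and $(8-\frac58,\frac32)$. Now take two beads that share no segment. If both are on their baselines, they are at least $2\sqrt2$ apart. A bead off the baseline is within $3$ of its projection onto its segment, and that projection is more than $7$ from both ends. Since adjacent segments are collinear or perpendicular, and other segments are at least $20$ apart, such a bead is at distance at least $\min\{7-3,\,7\sqrt2-6\}>3$ from the beads of other segments.

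Call a route *standard* if it uses only links and crosses each switch in the order bottom, side, side, top, or its reverse. Suppose a route gives all four beads of a switch degree two and uses only links at them. The link between the side beads must be used, since otherwise the other four links would form a cycle. The side beads cannot both attach to the same third bead, since that would form a triangle. So the switch is crossed in one of the two standard ways. In particular, every route that uses only links is standard: it must end at $z_0$ and $z_M$, which have one link each.

**Step 2: Atoms and exact tensions.** We now place an atom within $O(\tau)$ of each bead. Let

$$e=(1,0),\qquad v^\pm=\Big(\pm\frac5{13},\frac{12}{13}\Big),\qquad g=\frac{\frac58e-\tau v^+}{|\frac58e-\tau v^+|}=e+O(\tau).$$

Choose $\beta$ so that $(\frac58,\beta)-\tau g$ is parallel to $v^+$. Explicitly, $\beta=\frac32+\tau g_2-\frac{12}5\tau g_1$. Put $y=\beta-\frac{12}{13}\tau$. Relative to the center $(8,y)$, the atoms of the first switch are

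$$\text{bottom: }(\tau,-\beta),\qquad\text{sides: }\pm\tfrac58e,\qquad\text{top: }(-\tau,\beta).$$

The *smooth* traversal visits the right side atom first. We give it the successive directions

$$e,\quad v^+,\quad -g,\quad v^+,\quad e,$$

including the incoming and outgoing links. The points $p_i=x_i+\tau F_i$ are then $P,\,S,\,-S,\,-P$, where

$$P=(0,-\beta)+\tau v^+,\qquad S=\tfrac58e-\tau v^+-\tau g.$$

By the choice of $\beta$, the vector $S-P=(\frac58,\beta)-\tau g-2\tau v^+$ is a positive multiple of $v^+$. By the choice of $g$, the vector $S$ is a positive multiple of $g$. Thus the three inner edges satisfy the condition for exactness.

The *sharp* traversal visits the left side atom first. Its three inner directions are the mirror images of the smooth ones in the vertical axis, while its outer directions remain $e$. Its first point is

$$(\tau,-\beta)+\tau(v^--e)=(0,-\beta)+\tau v^-,$$

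the mirror image of $P$. Likewise its other three points are the mirror images of $S,-S,-P$. So its inner edges also satisfy the condition for exactness. In both traversals, the first point is at height $0$ and the last is at height $2y$ in the coordinates of the segment.

Define the second switch by reflecting the first, and place the middle atom at $(10,2y)$. Give each link outside the switches the direction between its beads. Place the atom of each listed baseline bead at that bead minus $\tau F_i$, so that $p_i$ is the bead itself. All links outside the switches then satisfy the condition for exactness, whichever traversals are chosen. Hence every standard route carries an exact tension.

These tensions all have the same value $\Phi_0$. Indeed, the link from the bottom atom to a side atom and the force at the bottom atom together contribute

$$\big\langle v^\pm,\ \pm\tfrac58e-(\tau,-\beta)\big\rangle-\frac\tau2|v^\pm-e|^2=\frac{25}{104}+\frac{12}{13}\beta-\tau,$$

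which does not depend on the sign. The same holds at the top atom. All other terms are unaffected by the choice or are exchanged by the mirror symmetry.

**Step 3: Every route has a tension of value at least $\Phi_0$.** Consider a route with $q\ge1$ edges that are not links. Partition the beads into *blocks*: each switch is a block, and each remaining bead is a block. Call a block *spoiled* if it contains an end of the route or an endpoint of one of these $q$ edges. At most $2q+2$ blocks are spoiled. By Step 1, the route is standard at every unspoiled block.

On links outside the switches and inside unspoiled switches, use the directions of Step 2. On all other edges, use the direction between the beads. The value can be written as

$$\Phi=\sum_{\{i,j\}}\big(\langle u_{ij},x_j-x_i\rangle-\rho_i-\rho_j\big)+\sum_i\deg(i)\,\rho_i-\frac\tau2\sum_i|F_i|^2.$$

Compare this with a standard route that agrees with ours in all unspoiled switches. The middle sum equals $2\sum_i\rho_i$ minus the radii of the two ends. It is at least its standard value, because $z_0$ and $z_M$ have the largest radius.

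In the other two sums, all terms that involve a bead of an unspoiled block coincide for the two routes. Only $O(q)$ terms remain. Each remaining link term or force term is $O(\tau)$, while each of the $q$ other edges contributes at least $2/5-O(\tau)$. Therefore

$$\Phi-\Phi_0\ge q\,(2/5-C\tau)\ge0.$$

**Step 4: Perturbing the masses.** At the bottom and top atoms of a switch, the squared residual $|p_i-x_i|^2$ equals $\tau^2|v^\pm-e|^2$. This is $\frac{16}{13}\tau^2$ for the smooth traversal and $\frac{36}{13}\tau^2$ for the sharp one. No other squared residual depends on the traversal.

Call a standard route *balanced* if exactly one switch on each segment is sharp. All balanced routes have the same mean squared residual $\Lambda=\frac1N\sum_i|p_i-x_i|^2$. By Lemma 9, their polygons have the same length

$$L_M=\Phi_0-Nw\Lambda.$$

A standard route through the beads has length $29M$, so $L_M=(29+O(\tau))M\in[28M,30M]$.

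Let the $j$-th pair consist of the two bottom atoms on the $j$-th segment. For $\sigma\in\{-1,1\}^M$, take the balanced route that is smooth at the heavier atom of each pair. Its polygon has risk at most $\Lambda-M\cdot\frac\epsilon N\cdot\frac{20}{13}\tau^2$ under $\mu_\sigma$. This proves (II).

For (I), apply Lemma 9 with the weights $w_i=Nw\,\mu_\theta(\{x_i\})$ and the tension from Step 3. Only the lighter atom of each pair can lower the value of that tension. Since $|F_i|\le2$, it does so by at most

$$\frac1{w(1-\epsilon|\theta_j|)}-\frac1w\le4\tau\epsilon|\theta_j|.$$

Hence every curve $\gamma$ of length at most $L_M$ satisfies

$$L_M+Nw\,\Delta(\gamma,\mu_\theta)\ge\Phi_0-4\tau\epsilon\sum_j|\theta_j|.$$

Subtracting $L_M$ and dividing by $Nw=N/(2\tau)$ gives (I). ∎
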